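\documentclass[11pt,reqno]{amsart}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\def\cV{{\mathcal V}}
\def\mfC{{\mathfrak C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\bias}{bias}

\title{Large Minors of Good Low-Density Parity-Check Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kashyap proved that almost-graphic families of binary linear codes are not
asymptotically good. Nelson and van Zwam, assuming the matroid structure
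theorem, showed that any fixed binary linear code is a minor of all
sufficiently long good codes. We prove that for good codes with sparse
parity checks, the unavoidable minors have polynomial length. Consider a
binary linear code of length $n$, with rate and relative distance bounded
away from zero, that has a parity-check matrix with $O(n)$ ones. Up to
equivalence, its minors include every binary linear code of length at most
$cn^{1/3}$, and almost every one of length $c\sqrt n$, for a constant
$c>0$. The second statement is optimal up to the value of $c$. If the matrix
has $\Delta n$ ones, both statements hold with $n/(\Delta^3\log 2\Delta)$ in
place of $n$. Almost-graphic codes have $\Delta=O(\log n)$, so Kashyap's
theorem is a special case. We deduce that, unless
$\mathrm{NP}\subset\mathrm{P/poly}$, no good sequence of low-density
parity-check codes with polynomially spaced lengths has a polynomial-time
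maximum-likelihood decoder for a certain fixed discrete memoryless channel.
\end{abstract}

\maketitle

\section{Introduction}

A minor of a linear code is what remains after some of its coordinates have
been punctured and some others shortened. Kashyap \cite{kashyap} brought the
matroid theory of minors to bear on a basic question about codes: can a code
be good and still be easy to decode optimally? Maximum-likelihood (ML)
decoding is NP-hard in general \cite{BMvT}. It takes only polynomial time
for certain families, built from graphic codes and finitely many exceptional
pieces, that go back to Gr\"otschel and Truemper \cite{GT}. The main theorem
of \cite{kashyap} says that such ``almost-graphic'' families are never
asymptotically good. That paper left open whether some other good family
might have a polynomial-time ML decoder.

Geelen, Gerards and Whittle \cite{GGW} conjectured that the theorem extends
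to all proper minor-closed families of binary linear codes. Nelson and van
Zwam \cite{NvZ} derived this, together with a version for other finite
fields, from the structure theorem announced in \cite{GGW}. Thus a long
enough good code contains any given code as a minor. Their argument does not
say how long is long enough. The question matters for decoding, since a hard
minor makes the whole code hard only when the two lengths are polynomially
related.

In this paper we establish a polynomial relation for codes with a sparse
parity-check matrix. This class includes the low-density parity-check (LDPC)
codes and the almost-graphic codes. Let $\cC$ be a binary linear code of
length $n$, rate at least $R$ and relative distance at least $\delta$, having
a parity-check matrix with at most $\Delta n$ ones, $\Delta\ge1$. Put
$N=n/(\Delta^3\log 2\Delta)$. Our main result, Theorem~\ref{main_thm}, gives
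a constant $c=c(R,\delta)>0$ such that, up to equivalence,
\begin{itemize}
\item every code of dimension $t\ge1$ and length $m$ with $t^2m\le cN$ is a
minor of $\cC$;
\item if $tm\le cN$, then all but a fraction $2^{-m}$ of these codes are
minors of $\cC$.
\end{itemize}
No randomness, regularity, girth or expansion is assumed of the Tanner
graph. For bounded $\Delta$ we get all codes up to length $\Omega(n^{1/3})$
and almost all codes of length $\Omega(\sqrt n)$. A count shows that the
latter order cannot be improved for any code. The square-root scale has
appeared before for vertex-minors of randomly constructed graphs
\cite{cautres}; here it is attained by every good LDPC code.

Section~\ref{minor_section} fixes the terminology and records an auxiliary
result on subcodes of small bias. Sparsity enters in
Section~\ref{sparse_section}, where we grow partial codewords by repairing
one violated parity check at a time. Each repair offers a choice. If few
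checks were ever violated, two sequences of choices would lead to the same
syndrome, and hence to a codeword of low weight. This is a variant of the
counting behind the Moore bound \cite{AHL}, on which Kashyap's proof rests.
We conclude that a good code must have many small pieces with exponentially
many minimal codewords. In Section~\ref{tree_section}, we show that the
freedom to choose among these codewords lets us prescribe the rows of a
generator matrix of a minor, one after another.

The main theorem is assembled in Section~\ref{main_section}, which also
derives Kashyap's theorem from it. In Section~\ref{ML_section} we return to
his question about ML decoding. For LDPC codes with polynomially spaced
lengths the answer is negative, unless
$\mathrm{NP}\subset\mathrm{P/poly}$. Section~\ref{conclusion} describes what
remains open. The two longest proofs are given in appendices. The matroid
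structure theorem is not used anywhere.

\section{Codes and Minors\label{minor_section}}

All codes are binary and linear, and $\log$ is to the base 2. We write
$[n]=\{1,\ldots,n\}$, $A-B$ for set difference, and $\wt(u)$ for Hamming
weight. The support of a code is the union of the supports of its words. For
a code $\cC$ of length $n$ and $X\subset[n]$, let $\cC|_X$ be the
restriction of $\cC$ to $X$, and let
$$
\cC[X]=\{u\in\cC:\ u_i=0\text{ for all }i\in X\}.
$$
The \emph{minors} of $\cC$ are the codes $\cC[X]|_K$ with
$X\cap K=\emptyset$. A minor of a minor is a minor, and the minors of
$\cC^\perp$ are the duals of those of $\cC$. Two codes are \emph{equivalent}
if they differ by a permutation of coordinates.

\begin{definition}
A subcode of $\cC$ is \emph{closed} if it has the form $\cC[X]$. A closed
subcode $\cE$ \emph{covers} a closed subcode $\cD$ if $\cD\subset\cE$ and
$\dim\cE=\dim\cD+1$.
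\end{definition}

A closed subcode is a shortened code whose zero coordinates have been kept.
It consists of all the words of $\cC$ supported within its support. A closed
subcode of a closed subcode is closed, and $\cC$ has closed subcodes of every
dimension up to $\dim\cC$.

\begin{lemma}\label{cover_lemma}
Let $\cD\subset\cE$ be closed subcodes, and let $\phi$ be a nonzero linear
functional on $\cE$ that vanishes on $\cD$. Then some closed subcode
$\cE^*\subset\cE$ covers $\cD$ and has $\phi|_{\cE^*}\ne0$.
\end{lemma}
\begin{proof}
Take a minimal closed $\cE^*$ between $\cD$ and $\cE$ on which $\phi\neq0$.
The coordinates outside $\supp\cD$, viewed as functionals, span the dual
space of $\cE^*/\cD$. If this space had dimension at least 2, some such
coordinate $i$ would differ on $\cE^*$ from both $0$ and $\phi$. Then
$\cE^*[\{i\}]$ would contradict minimality.
\end{proof}

\begin{lemma}\label{gap_lemma}
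If a code has no word with weight in $(\ell,2\ell]$, then its words of
weight at most $\ell$ form a subcode whose support has size at most $2\ell$.
\end{lemma}
\begin{proof}
These words are closed under addition, and the average weight in a code is
half the size of its support.
\end{proof}

For a non-empty set $Z$ of coordinates, put
$\bias_Z(u)=|Z|^{-1}\sum_{i\in Z}(-1)^{u_i}$. A code is
\emph{$\eps$-balanced on $Z$} if $|\bias_Z(u)|\le\eps$ for each of its
nonzero words $u$. We omit $Z$ when it is the set of all coordinates.

\begin{proposition}\label{balanced_prop}
For $\delta,\eps\in(0,1/2]$ there is $c_0>0$ with the following property.
Every code of dimension $k\ge1/c_0$ and relative distance at least $\delta$
has a closed subcode of dimension at least $c_0k$ that is $\eps$-balanced on
some set of coordinates.
\end{proposition}

Chen, Cheng, Li and Mao \cite{CCLM} obtained small bias by random shortening,
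under stronger hypotheses on the distance or the dual distance. The proof in
Appendix~\ref{balanced_app} shares with theirs the use of a moment bound
followed by shortening.

If $\eps<2^{-t}$, then by Fourier inversion every vector of $\F_2^t$ occurs
as a column in a generator matrix of an $\eps$-balanced code of dimension
$t$. So the proposition yields simplex codes of any fixed dimension as minors,
and with them the binary case of \cite{NvZ}. However, this gives only
dimensions that are at most logarithmic in $n$. We will use the proposition
with a fixed $\eps$, and get large minors from a different source.

\section{Sparse Parity Checks\label{sparse_section}}

A word $u$ \emph{violates} a parity check $h$ if $\sum_ih_iu_i=1$ in $\F_2$.
A sparse matrix may have some heavy rows and columns, and our first task is
to dispose of them.

\begin{definition}
A \emph{$(w,\lambda)$-check system} for a code $\cC$ of length $n$ is a set
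$\cH\subset\cC^\perp$ of at most $n$ words such that
\begin{itemize}
\item[(S1)] each word of $\cH$ has weight at most $w$;
\item[(S2)] each coordinate in $\supp\cC$ is in the support of at most $w$
words of $\cH$;
\item[(S3)] every nonzero word of weight at most $\lambda n$ supported within
$\supp\cC$ violates some word of $\cH$.
\end{itemize}
\end{definition}

The set $\cH$ need not span $\cC^\perp$. A check system for $\cC$ is
therefore also one for each subcode of $\cC$.

\begin{lemma}\label{light_lemma}
Let $R,\delta\in(0,1/2]$, $\lambda=\min\{R,\delta\}/8$ and
$\theta=\lambda R/8$. Let $\cC$ have length $n\ge8/R$, rate at least $R$,
relative distance at least $\delta$, and a parity-check matrix with at most
$\Delta n$ ones. Then some closed subcode of dimension at least $Rn/4$ has a
$(\lceil\Delta/\theta\rceil,\lambda)$-check system.
\end{lemma}
\begin{proof}
We may assume that the rows of the matrix are independent. Let $\cH$ consist
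of those of weight at most $w=\lceil\Delta/\theta\rceil$, and let
$\cC'=\cH^\perp$. At most $\theta n$ rows are left out, so $\cC$ has
codimension at most $\theta n$ in $\cC'$. The words of $\cC'$ of weight at
most $2\lambda n$ lie in distinct cosets of $\cC$, and so they number at most
$2^{\theta n}$.

Draw $\lfloor Rn/4\rfloor\ge Rn/8$ coordinates independently and uniformly.
They miss the support of a given word of weight more than $\lambda n$ with
probability at most $e^{-\theta n}$. Hence there is a set $X_1$, with
$|X_1|\le Rn/4$, such that $\cC'[X_1]$ has no weights in
$(\lambda n,2\lambda n]$. By Lemma~\ref{gap_lemma}, its words of weight at
most $\lambda n$ are all supported in a set $X_2$ of size at most
$2\lambda n\le Rn/4$. Let $X_3$ index the columns with more than $w$ ones, so
that $|X_3|\le\theta n\le Rn/4$. Then $\cC[X_1\cup X_2\cup X_3]$ has
dimension at least $Rn/4$, and $\cH$ satisfies (S1)--(S3) for it.
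\end{proof}

\begin{definition}
A chain $\cC=\cC_0\supset\cC_1\supset\cdots\supset\cC_t$ of closed subcodes
is \emph{$W$-rich} if, for $1\le i\le t$, at least $2^W$ closed subcodes of
$\cC_{i-1}$ cover $\cC_i$.
\end{definition}

Equivalently, the restriction of $\cC_{i-1}$ to the coordinates outside
$\supp\cC_i$ has at least $2^W$ minimal codewords. The next proposition is
the heart of the paper. For bounded $w$, it produces rich chains with $tW$
proportional to $n$. Its proof is in Appendix~\ref{chain_app}.

\begin{proposition}\label{chain_prop}
For $\kappa,\lambda\in(0,1]$ there is $c_1>0$ with the following property.
Let $\cC$ have length $n$, dimension at least $\kappa n$, and a
$(w,\lambda)$-check system. If $t,W,w$ are positive integers with
$$
tW\le\frac{c_1n}{w^3\log 2w},
$$
then $\cC$ has a $W$-rich chain $\cC_0\supset\cdots\supset\cC_t$ with
$\dim\cC_t\ge\kappa n/2$.
\end{proposition}

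\section{Trees of Subcodes\label{tree_section}}

The choices available at different levels of a rich chain can be combined.
It is convenient to record the outcome in a tree.

\begin{definition}
A \emph{$(t,W)$-tree} in $\cC$ is a complete $2^W$-ary tree of depth $t$
whose nodes are labelled by closed subcodes of $\cC$, such that the children
of each node have distinct labels, all covering the label of that node.
\end{definition}

\begin{lemma}\label{tree_lemma}
If $\cC_0\supset\cdots\supset\cC_t$ is a $W$-rich chain and
$0\le b\le\dim\cC_t$, then $\cC_0$ has a $(t,W)$-tree whose root has
dimension $b$.
\end{lemma}
\begin{proof}
A node at depth $t-i$ will have a label $\cF=\cC_i[T]$, where the restriction
map $\cC_i\to\F_2^T$ is onto. For the root, take any such $T$ of size
$\dim\cC_t-b$.

Given a node with $i\ge1$, let $\cE\subset\cC_{i-1}$ be closed and cover
$\cC_i$. As $\cE$ also maps onto $\F_2^T$, the code $\cE[T]$ covers $\cF$.
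It is not contained in $\cC_i$, so $\cE=\cE[T]+\cC_i$. Distinct choices of
$\cE$ thus give distinct codes $\cE[T]$, and we take $2^W$ of them as
children. To see that they have the required form, write
$\cE=\cC_{i-1}[T']$ with $|T'|=\dim\cC_{i-1}-\dim\cE$. Then
$\cE[T]=\cC_{i-1}[T\cup T']$ has codimension $|T|+|T'|$ in $\cC_{i-1}$, so
$\cC_{i-1}$ maps onto $\F_2^{T\cup T'}$.
\end{proof}

Each step down the tree adds one generator, chosen from $2^W$ candidates. We
now show that, after suitable shortening and puncturing, this generator is
almost uniformly distributed. The argument is a form of the leftover hash
lemma \cite{ILL}, applied to a block source in the sense of \cite{CG}. As in
the work of Guruswami and Mosheiff \cite{GM}, randomly sampled coordinates of
a balanced code stand in for random linear functionals.

\begin{proposition}\label{hash_prop}
Let $b\ge100$ and $1\le m\le b/2$. Suppose that $\cC$ is $2^{-30}$-balanced
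on a set $Z$, and has a $(t,2b)$-tree whose root $\cB$ has dimension $b$.
Then all but a fraction $t\,2^{-b/2}$ of the binary $t\times m$ matrices have
a row space equivalent to a minor of $\cC$.
\end{proposition}
\begin{proof}
Draw $z_1,\ldots,z_{2b}$ independently and uniformly from $Z$. For
$\zeta\in\F_2^{2b}$ and $u\in\cC$, put
$\chi_\zeta(u)=(-1)^{\sum_j\zeta_ju_{z_j}}$. Let
$$
\cR=\{\zeta:\ \chi_\zeta(u)=1\text{ for all }u\in\cB\}
$$
be the code of linear relations among the sampled coordinates of $\cB$. Call
$\zeta$ \emph{heavy} if $\wt(\zeta)>b/10$. For heavy $\zeta$ and $u\neq0$,
$$
|\E_z\,\chi_\zeta(u)|=|\bias_Z(u)|^{\wt(\zeta)}\le2^{-3b}.
$$
Let $S\subset\cC$ be a non-empty set of words lying in distinct cosets of
$\cB$, and put $\varphi_S(\zeta)=\E_{v\in S}\,\chi_\zeta(v)$. For $u\in\cB$
and $v,v'\in S$, the sum $u+v+v'$ is zero only if $u=0$ and $v=v'$. So for
heavy $\zeta$,
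\begin{equation}\label{second_moment}
\E_z\bigl[\mathbf 1_{\zeta\in\cR}\,\varphi_S(\zeta)^2\bigr]
=\E_{u\in\cB}\,\E_{v,v'\in S}\,\E_z\,\chi_\zeta(u+v+v')
\le\frac{2^{-b}}{|S|}+2^{-3b}.
\end{equation}

We use this twice. With $S=\{0\}$, it shows that a heavy $\zeta$ lies in
$\cR$ with probability at most $2^{1-b}$. The binary entropy of $0.1$ is less
than $0.47$, so at most $2^{0.94b}$ words $\zeta$ have weight at most $b/5$.
Hence, with probability at least $31/32$, the code $\cR$ has no weights in
$(b/10,b/5]$.

Next, for each node other than the root, fix a \emph{representative} word
that is in its label but not in that of its parent. For a non-leaf node
$\nu$, let $S(\nu)$ be the set of representatives of its $2^{2b}$ children.
These lie in distinct cosets of $\cB$. Define
$$
Q(\nu)=\sum_{\text{heavy }\zeta\in\cR}\varphi_{S(\nu)}(\zeta)^2 .
$$
By (\ref{second_moment}), $\E_z\,Q(\nu)\le2^{1-b}$. Let
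$\nu_0,\ldots,\nu_t$ be a uniformly random path from the root to a leaf. By
Markov's inequality, at least half of all samples $z$ satisfy
\begin{equation}\label{Q_bound}
\sum_{i=0}^{t-1}\E_{\nu_i}\,Q(\nu_i)\le4t\,2^{-b}.
\end{equation}
Fix a sample that satisfies (\ref{Q_bound}) and has the gap in weights.

By Lemma~\ref{gap_lemma}, the words of $\cR$ that are not heavy all vanish on
a set $I\subset[2b]$ with $|I|\ge1.8b$. In particular, no relation of weight
1 or 2 meets $I$. So the coordinates $z_j$, $j\in I$, are distinct and lie in
$\supp\cB$, and we identify $j\in I$ with $z_j$. Let $J\subset I$ be a
maximal set of coordinates that are linearly independent as functionals on
$\cB$. As $|J|\le b$, we can choose $K\subset I-J$ with $|K|=m$.

For $v\in\cC$, take $u\in\cB$ with $u|_J=v|_J$, and put $\psi(v)=(v+u)|_K$.
A word of $\cB$ that vanishes on $J$ also vanishes on $K$. So $\psi$ is a
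well-defined linear map, and it is zero on $\cB$. For each nonzero
$\xi\in\F_2^K$, there is a unique $\zeta\in\cR$ supported in $J\cup K$ with
$\zeta|_K=\xi$. It is heavy, and $(-1)^{\xi\cdot\psi(v)}=\chi_\zeta(v)$. By
Parseval's identity and the Cauchy--Schwarz inequality, if $v$ is uniform on
$S(\nu)$, then $\psi(v)$ is within total variation distance
$\frac12\sqrt{Q(\nu)}$ of uniform on $\F_2^K$.

Let $v_i$ be the representative of $\nu_i$, and let $Y$ be the matrix with
rows $\psi(v_1),\ldots,\psi(v_t)$. Given the path up to $\nu_{i-1}$, the word
$v_i$ is uniform on $S(\nu_{i-1})$. Replacing the rows of $Y$ by independent
uniform rows, from the last to the first, we find that the distance of $Y$
from a uniform matrix is at most
$$
\frac12\sum_{i=0}^{t-1}\E\sqrt{Q(\nu_i)}
\le\frac12\sqrt{t\cdot4t\,2^{-b}}=t\,2^{-b/2}.
$$
So all but this fraction of the matrices occur as $Y$ for some path.

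Finally, the leaf of a path has the label
$\cF=\cB+\langle v_1,\ldots,v_t\rangle=\cC[X]$, where $X$ is the complement
of $\supp\cF$. The set $K$ is disjoint from $X\cup J$, and
$\cC[X\cup J]|_K=\psi(\cF)$ is the row space of $Y$.
\end{proof}

\section{Minors of Good Codes\label{main_section}}

We now have all the parts needed for the main theorem. An $[m,t]$ code is a
$t$-dimensional subspace of $\F_2^m$.

\begin{theorem}\label{main_thm}
For $R,\delta\in(0,1/2]$ there is $c>0$ with the following property. Let
$\cC$ be a code of length $n$, rate at least $R$ and relative distance at
least $\delta$, having a parity-check matrix with at most $\Delta n$ ones,
where $\Delta\ge1$. Put
$$
N=\frac{n}{\Delta^3\log 2\Delta},
$$
and let $1\le t\le m$ be integers.
\begin{itemize}
\item[(a)] If $tm\le cN$, then the proportion of $[m,t]$ codes that are not
equivalent to a minor of $\cC$ is less than $2^{-cN/t}$, and so less than
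$2^{-m}$.
\item[(b)] If $t^2m\le cN$, then every $[m,t]$ code is equivalent to a minor
of $\cC$.
\end{itemize}
\end{theorem}
\begin{proof}
All constants in this proof depend only on $R$ and $\delta$. Since $N\le n$,
taking $c$ small makes the theorem vacuous for bounded $n$. So assume that
$n$ is large.

Apply Lemma~\ref{light_lemma}, and then Proposition~\ref{balanced_prop} with
$\eps=2^{-30}$. We obtain a closed subcode $\cC_0$ of dimension at least
$\kappa n$, for a constant $\kappa>0$, that is $2^{-30}$-balanced on some set
and has a $(w,\lambda)$-check system with $w=\lceil\Delta/\theta\rceil$. Let
$c_1$ be given by Proposition~\ref{chain_prop}. There is a constant
$c_2\in(0,\kappa/2]$ such that $2c_2N\le c_1n/(w^3\log 2w)$.

Take $c\le c_2/200$, suppose that $tm\le cN$, and put
$b=\lfloor c_2N/t\rfloor$. Then
$$
200m\le b\le\kappa n/2\qquad\text{and}\qquad b\ge100\,cN/t .
$$
Proposition~\ref{chain_prop} with $W=2b$, followed by Lemma~\ref{tree_lemma},
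gives a $(t,2b)$-tree in $\cC_0$ with a root of dimension $b$. We can
therefore apply Proposition~\ref{hash_prop}. More than a quarter of the
$t\times m$ matrices have rank $t$, and all $[m,t]$ codes have equally many
generator matrices. So the proportion in (a) is at most
$$
4t\,2^{-b/2}\le2^{-b/4}<2^{-cN/t}.
$$
Under the hypothesis of (b), this is less than $2^{-tm}$. There are at most
$2^{tm}$ codes in question, so none of them is missed.
\end{proof}

For bounded $\Delta$, part (b) applies to all lengths up to a constant times
$n^{1/3}$. (A zero code is a minor of a one-dimensional code with one more
coordinate.) Part (a) applies up to a constant times $\sqrt n$, and this
order is the best possible.

\begin{proposition}
Let $\cC$ be any code of length $n$, and let $m\ge3\sqrt n$. The proportion
of $[m,\lfloor m/2\rfloor]$ codes that are equivalent to a minor of $\cC$
tends to $0$ as $n\to\infty$, uniformly in $\cC$ and $m$.
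\end{proposition}
\begin{proof}
The code $\cC$ has at most $3^n\le2^{0.18m^2}$ minors. Each is equivalent to
at most $m!$ codes of length $m$, and there are at least
$2^{\lfloor m^2/4\rfloor}$ codes with the given parameters.
\end{proof}

It remains to explain why Theorem~\ref{main_thm} contains the main theorem of
\cite{kashyap}. Write $\cC(K_v)^\perp$ for the cut code of the complete graph
on $v$ vertices. By definition, an almost-graphic family is minor-closed, and
all but finitely many of its 2-connected members are graphic, or are 2-sums
or $\overline3$-sums. For $v\ge5$, the code $\cC(K_v)^\perp$ is not graphic.
It is not such a sum either, being 3-connected and internally 4-connected
(see \cite{kashyap} for these notions and facts). So an almost-graphic family
omits $\cC(K_v)^\perp$ for large $v$.

\begin{lemma}\label{sparse_lemma}
If a minor-closed family $\mfC$ omits some $\cC(K_v)^\perp$, then each code
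of length $n\ge2$ in $\mfC$ has a parity-check matrix with $O(n\log n)$ ones.
\end{lemma}
\begin{proof}
We follow an argument of Davies \emph{et al.}\ \cite{DHKMU}. By a theorem of
Geelen and Whittle \cite{GW}, there is a constant $\ell$ such that a generator
matrix of any code of dimension $s\ge1$ in $\mfC$ has at most $\ell s$
distinct columns. Let $[I\ A]$ generate a code of length $n$ in $\mfC$, where
$A$ has $j\ge2$ columns. Any $s$ rows generate a shortened code, so the
columns of $A$ show at most $\ell s$ patterns on them. Haussler's packing
lemma (\cite{haussler}, in the form of \cite[Lemma~3]{DHKMU}) says that at
most $O(n/r)$ columns of such a matrix can be pairwise at distance at least
$r$. So two columns are at distance $O(n/j)$, which gives a nonzero dual word
of weight $O(n/j)$. For $j=1$ such a word exists trivially.

Puncture a coordinate in the support of this word, which lowers $j$ by one,
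and repeat. The words found form a basis of the dual code, of total weight
$O(\sum_{j\le n}n/j)$.
\end{proof}

Thus, if an almost-graphic family contained a good sequence of codes,
Theorem~\ref{main_thm}(b) would apply to that sequence with
$\Delta=O(\log n)$. The family would then contain every code, which it does
not. This is Kashyap's theorem. His hypothesis supplies both sparsity and a
fixed excluded minor. Our theorem shows that, given sparsity, the excluded
minor may vary from code to code and have length as large as $(cN)^{1/3}$.

\section{Application: ML Decoding\label{ML_section}}

Consider the following discrete memoryless channel with five outputs. With
probability $1/3$ each, the input bit is erased, or is delivered with a flag
certifying it to be correct, or is delivered without a flag after being
flipped with probability $1/4$. An ML decoder must return a most likely
codeword for every received word that can occur.

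Bruck and Naor \cite{BN} used the cut codes of complete graphs to show that
ML decoding can stay hard when the code is known in advance.
Theorem~\ref{main_thm} transfers their reduction to arbitrary good LDPC
codes.

\begin{corollary}
Let $\alpha\in(0,1/3)$, and let $\cC_1,\cC_2,\ldots$ be codes whose rates and
relative distances are bounded away from zero. Assume that their lengths
satisfy $n_i<n_{i+1}\le n_i^{O(1)}$, and that $\cC_i$ has a parity-check
matrix with $O(n_i^{4/3-\alpha})$ ones. If these codes have ML decoders for
the above channel that are circuits of polynomial size, then
$\mathrm{NP}\subset\mathrm{P/poly}$.
\end{corollary}
\begin{proof}
The parameter $N$ of $\cC_i$ is at least $n_i^{2\alpha}$ for large $i$. The
code $\cC(K_v)^\perp$ has $t=v-1$ and $m=\binom v2$, so $t^2m\le v^4$. By
Theorem~\ref{main_thm}(b), it is equivalent to a minor $\cC_i[X]|_K$ with
$n_i=v^{O(1)}$. We take as advice $i$, $X$, and the bijection between $K$ and
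the edges of $K_v$.

Given a graph $G$ on $v$ vertices, form the received word that has a flagged
0 on $X$, an unflagged 1 on each edge of $G$, and erasures elsewhere. Only
the words of $\cC_i[X]$ have positive likelihood. Among these, the likelihood
is a strictly increasing function of the number of edges of $G$ in the
corresponding cut. So the decoder finds a maximum cut of $G$, which is an
NP-hard problem \cite{GJS}.
\end{proof}

The corollary concerns exact decoding in the worst case. It does not conflict
with the success of efficient decoders on typical received words.

\section{Concluding Remarks\label{conclusion}}

For good LDPC codes, we have determined up to a constant factor the largest
length at which almost all codes occur as minors. The largest length at which
\emph{all} codes occur lies between constant multiples of $n^{1/3}$ and
$n^{1/2}$. We lose at the point where the error term of
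Proposition~\ref{hash_prop} has to be smaller than the probability of a
single matrix.

We have proved no polynomial bound for good codes that lack sparse parity
checks. Sparsity is used only to find a rich chain, so any other source of
such chains would extend the theorem. Our argument also needs distance
proportional to the length, and it does not sharpen the logarithmic bound of
\cite{kashyap} on the distance of almost-graphic codes. It would be
interesting to know whether LDPC codes of constant rate and distance $d$
contain all codes of length $(d/\log n)^{\Omega(1)}$.

\appendix

\section{Proof of Proposition~\ref{balanced_prop}\label{balanced_app}}

We need one fact from additive combinatorics. It is the
Balog--Szemer\'edi--Gowers theorem (see \cite[Section~2.5]{TV}) followed by
Ruzsa's analogue of Freiman's theorem for groups of bounded exponent
\cite{ruzsa}.

\begin{theorem}\label{BSG_thm}
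For each $\alpha>0$ there is $L=L(\alpha)\ge1$ with the following property.
Let $\Gamma$ be a non-empty subset of a finite vector space over $\F_2$, in
which $u_1+u_2=u_3+u_4$ has at least $\alpha|\Gamma|^3$ solutions. Then some
subspace $V$ satisfies $|V|\le L|\Gamma|$ and $|V\cap\Gamma|\ge|\Gamma|/L$.
\end{theorem}

We first find a balanced minor of the dual code.

\begin{lemma}\label{dual_lemma}
Let $\delta,\eps\in(0,1/2]$. If $\cC$ has relative distance at least $\delta$
and sufficiently large dimension $k$, then $\cC^\perp$ has an $\eps$-balanced
minor of dimension $\Omega(k)$. The threshold and the implied constant depend
only on $\delta$ and $\eps$.
\end{lemma}
\begin{proof}
Put $\beta=\delta/64$, $L=L(\beta^4/8)$ and $\gamma=\beta/(4L^2)$. Fix
$\eta>0$ with
$$
\eta\le\beta^2/2,\qquad \eta\le\gamma\eps/8,\qquad
4\eta^2/\delta\le\gamma\eps/8 .
$$
Let $g$ be the largest even integer not exceeding $\eta^4k$, and put
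$\tau=(g/4)\ln(k/g)$. Then $\tau\ge g$.

\medskip
\emph{Step 1: a minor with few biased words.}
Let $[I\ A]$ generate $\cC$, which has length $n$. If $1\le\wt(u)\le g$, then
$\wt(uA)\ge\delta n-g\ge\delta n/2$. There are at most
$(ek/g)^g\le e^{5\tau}$ such words $u$. Draw $\lfloor16\tau/\delta\rfloor$
columns of $A$ independently and uniformly. A given $uA$ vanishes on all of
them with probability at most $e^{1-8\tau}$. So there is a set $J$ of at most
$16\tau/\delta$ columns such that $\{u:uA_J=0\}$ has no nonzero word of
weight at most $g$. This code is a minor of $\cC$. Its dual $\cD$ is a minor
of $\cC^\perp$, of length $k$ and dimension $h\le16\tau/\delta$.

Write $f(u)=\bias_{[k]}(u)$ for $u\in\cD$. Any $g$ coordinates of a uniform
word of $\cD$ are independent and uniform, so $\E f^g\le(g/k)^{g/2}$. Hence
the fraction of words with $|f|\ge\eta$ is at most
$$
\bigl(g/(\eta^2k)\bigr)^{g/2}\le(g/k)^{g/4}=e^{-\tau}.
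$$

\medskip
\emph{Step 2: shortening.}
Call a word \emph{strong} if $f>\beta$, and \emph{weak} if $|f|\ge\eta$ and
$f\le\beta$. We construct closed subcodes
$\cD=\cD_0\supset\cdots\supset\cD_h=\{0\}$, each covering the next. A weak
word is zero on at most a fraction $(1+\beta)/2$ of all coordinates. If it
lies in $\cD_s$, it is therefore zero on at most that fraction of
$\supp\cD_s$. So for some $i\in\supp\cD_s$, the code
$\cD_{s+1}=\cD_s[\{i\}]$ keeps at most a fraction $(1+\beta)/2$ of the weak
words of $\cD_s$. It keeps exactly half of all the words. Thus the proportion
of weak words in every $\cD_s$ is at most
$e^{-\tau}(1+\beta)^h\le e^{-3\tau/4}$.

The proportion of strong words starts at no more than $e^{-\tau}$, ends at 1,
and at most doubles at each step. Let $\cG$ be the first $\cD_s$ in which it
reaches $e^{-\tau/2}$. The sets $\Gamma$ and $\Lambda$ of strong and weak
words of $\cG$ satisfy
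$$
0<|\Gamma|\le2e^{-\tau/2}|\cG|,\qquad|\Lambda|\le e^{-\tau/4}|\Gamma| .
$$

\medskip
\emph{Step 3: the strong words have additive structure.}
By the Cauchy--Schwarz inequality,
$$
\E_{u,u'\in\Gamma}\,f(u+u')
=\E_{i\in[k]}\bigl(\E_{u\in\Gamma}(-1)^{u_i}\bigr)^2\ge\beta^2 .
$$
So $u+u'\in\Gamma\cup\Lambda$ for at least a fraction
$\beta^2-\eta\ge\beta^2/2$ of the pairs. As
$|\Gamma\cup\Lambda|\le2|\Gamma|$, a second use of the same inequality gives
at least $\beta^4|\Gamma|^3/8$ solutions of $u_1+u_2=u_3+u_4$ in $\Gamma$.
Let $V\subset\cG$ be given by Theorem~\ref{BSG_thm}, and put
$Z=[k]-\supp V$. For large $k$,
$$
\frac{|Z|}{k}=\E_{v\in V}f(v)
\ge\frac{(\beta/L-e^{-\tau/4})|\Gamma|}{L|\Gamma|}-\eta\ge\gamma .
$$

\medskip
\emph{Step 4: restriction to $Z$.}
For $u\in\cG$ we have $\E_{v\in V}f(u+v)=(|Z|/k)\bias_Z(u)$. Call the coset
$u+V$ \emph{bad} if $|\bias_Z(u)|>\eps/4$. A bad coset contains at least
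$$
(\gamma\eps/4-\eta)|V|\ge\gamma\eps|\Gamma|/(8L)
$$
words of $\Gamma\cup\Lambda$. So there are at most $M=16L/(\gamma\eps)$ bad
cosets. The kernel of the restriction map $\cG/V\to\cG|_Z$ consists of bad
cosets. Hence $\cG|_Z$ has at least $e^{\tau/2}/(2LM)$ words, and all but at
most $M$ of them have bias at most $\eps/4$ in absolute value.

Remove the nonzero exceptions by shortening at $M$ or fewer coordinates of
$Z$. To obtain a minor of $\cD$, we must discard these coordinates along with
the at most $h$ used in Step~2. All remaining words are zero there. Since
$\ln y\le\sqrt y$, we have
$$
h\le(4/\delta)\sqrt{gk}\le4\eta^2k/\delta\le\eps|Z|/8 ,
$$
and also $M\le\eps|Z|/8$ for large $k$. So the nonzero words of the resulting
minor have bias at most $(\eps/2)/(1-\eps/4)\le\eps$ in absolute value. Its
dimension is at least $\tau/(2\ln2)-O(1)=\Omega(k)$.
\end{proof}

\emph{Proof of Proposition~\ref{balanced_prop}\/}:
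By Lemma~\ref{dual_lemma}, $\cC^\perp$ has a $\frac12$-balanced minor $\cE$
of dimension $\Omega(k)$. Its relative distance is at least $1/4$. Applying
the lemma to $\cE$ gives an $\eps$-balanced minor of $\cE^\perp$, and hence of
$\cC$, of dimension $\Omega(k)$. Write it as $\cC[X]|_Z$, with
$X\subset[n]-Z$ maximal. If a nonzero word of $\cC[X]$ vanished on $Z$, a
coordinate of its support could be added to $X$ without changing the minor.
So $\cC[X]$ is $\eps$-balanced on $Z$.
\qed

\section{Proof of Proposition~\ref{chain_prop}\label{chain_app}}

Throughout this appendix, $\cH$ is a $(w,\lambda)$-check system for $\cC$,
and a \emph{check} is a member of $\cH$.

A \emph{state} is a pair $(\cD,\cE)$ of closed subcodes in which $\cE$ covers
$\cD$. Its \emph{partial word} $p$ is the indicator vector of the non-empty
set $\supp\cE-\supp\cD$. Every word of $\cE-\cD$ agrees with $p$ outside
$\supp\cD$. A state $(\cD',\cE')$ \emph{extends} $(\cD,\cE)$ if
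$\cD'\subset\cD$, $\cE'\subset\cE$ and $\cE'\not\subset\cD$. In that case
$\cE'\cap\cD=\cD'$, and the two partial words agree outside $\supp\cD$.
Extension is transitive.

\begin{lemma}\label{step_lemma}
Suppose that the partial word of $(\cD,\cE)$ violates a check $h$. Then the
state has two extensions $(\cD',\cE_1)$ and $(\cD',\cE_2)$, with
$\cD'\supset\cD[\supp h]$, whose partial words differ at a coordinate of
$\supp\cD-\supp\cD'$.
\end{lemma}
\begin{proof}
Let $\phi$ be the functional on $\cE$ with kernel $\cD$. Each $u\in\cE$
satisfies $h$ and equals $\phi(u)p$ outside $\supp\cD$. So the coordinates in
$\supp h\cap\supp\cD$ sum to $\phi$ on $\cE$. Let $S$ be a minimal subset of
these coordinates that sums to $\phi$. By minimality, the coordinates in $S$
are linearly independent on $\cE$. Also $|S|\ge2$, since $\phi\ne0$ and no
coordinate in $S$ vanishes on $\cD$.

Put $\cD'=\cE[S]=\cD[S]$. For $i\in S$, the code $\cE[S-\{i\}]$ covers $\cD'$
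and is not contained in $\cD$. The partial word of this state has a 1 at $i$
and 0 elsewhere in $S$. Take two different values of $i$.
\end{proof}

Passing to one of these two extensions will be called a \emph{step along
$h$}. By (S1), a step lowers $\dim\cD$ by at most $w$. The next lemma shows
what can be gained when many checks are violated at once.

\begin{lemma}\label{dichotomy_lemma}
Suppose that the partial word of $(\cD,\cE)$ violates at least $x\ge1$
checks. Then one of the following holds.
\begin{itemize}
\item[(i)] Some sequence of fewer than $W$ steps increases the weight of the
partial word by at least $x/w$.
\item[(ii)] Some closed subcode $\cD^*\subset\cD$, of codimension at most
$xw$ in $\cD$, is covered by at least $2^W$ closed subcodes of $\cE$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a set $\cV$ of exactly $x$ violated checks. Suppose that fewer than $W$
steps can lead to a partial word satisfying all of $\cV$. Then each check in
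$\cV$ contains a coordinate that has changed from 0 to 1, and (S2) gives (i).

Otherwise, we can apply Lemma~\ref{step_lemma} repeatedly, always along checks
in $\cV$, to build a complete binary tree of states of depth $W$. Let
$(\cD_j,\cE_j)$, $1\le j\le2^W$, be its leaves, and put
$\cD^*=\cD[\bigcup_{h\in\cV}\supp h]$. This code has codimension at most $xw$
in $\cD$, and it lies in every $\cD_j$. By Lemma~\ref{cover_lemma}, some
closed $\cE_j^*\subset\cE_j$ covers $\cD^*$ and is not contained in $\cD_j$.
All words of $\cE_j^*-\cD^*$ agree with the partial word of leaf $j$ outside
$\supp\cD_j$. The partial words of two leaves $j\ne j'$ differ at a coordinate
outside $\supp\cD_j\cup\supp\cD_{j'}$, supplied by the step at which their
paths split. So the codes $\cE_j^*$ are distinct, and (ii) holds.
\end{proof}

\emph{Proof of Proposition~\ref{chain_prop}\/}:
Set
$$
\rho=\lceil4/\kappa\rceil,\qquad x=2\rho Ww^2,\qquad y=tx/n,\qquad
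T=\lceil x\log(e/y)\rceil+3 .
$$
With $\sigma=2\rho c_1$, the hypothesis gives $y\le\sigma/(w\log2w)$. We take
$\sigma\le1$, so that $y\le1$ and $T\ge x$. The function
$y(\log(e/y)+4)$ is increasing on $(0,1]$, and therefore
$$
tTw\le nwy\bigl(\log(e/y)+4\bigr)\le\sigma\bigl(\log(1/\sigma)+8\bigr)n .
$$
By choosing $c_1$ small, we ensure that
\begin{equation}\label{budget}
10\,tTw\le\kappa n/4\qquad\text{and}\qquad4\rho\,tTw\le\lambda n/2 .
\end{equation}

We describe a random procedure that shrinks a \emph{current code} $\cF$,
initially $\cC$, through closed subcodes. It makes a series of attempts, and
halts as soon as $t$ have succeeded or $t$ have failed. Choices not declared
random are made by a fixed rule.

\medskip
\emph{Thinning.}
Before each attempt, we arrange that every closed $\cD\subset\cF$ satisfies
\begin{equation}\label{thin}
|\supp\cF|-|\supp\cD|\le\rho\,(\dim\cF-\dim\cD).
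\end{equation}
To do so, we replace $\cF$ by a violating $\cD$ for as long as one exists.
Each unit of dimension lost in this way removes more than $\rho$ coordinates
from the support. So over the whole procedure, thinning costs at most
$n/\rho\le\kappa n/4$ dimensions.

\medskip
\emph{An attempt.}
Choose $i\in\supp\cF$, start from the state $(\cF[\{i\}],\cF)$, and apply the
following rules repeatedly to the state $(\cD,\cE)$ reached so far.
\begin{itemize}
\item[(R1)] If the partial word violates at least $x$ checks, use
Lemma~\ref{dichotomy_lemma}. In case (ii), the attempt \emph{succeeds} and
$\cD^*$ becomes the current code. Otherwise, take the steps given by (i).
\item[(R2)] If it violates fewer than $x$ checks, and fewer than $T$ coins
have been tossed in this attempt, take a step along a violated check. Decide
between the two extensions by tossing a fair coin.
\item[(R3)] If it violates fewer than $x$ checks and $T$ coins have been
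tossed, the attempt \emph{fails}. Record the partial word, and let $\cD$
become the current code.
\end{itemize}

Suppose that at some moment of an attempt, case (i) has been used $a$ times.
Then $r=\dim\cF-\dim\cD$ is at most $1+Tw+aWw$. The partial word $p$ has
weight at least $ax/w=2\rho aWw$. By (\ref{thin}), its weight is at most
$\rho r$. It follows that $aWw\le1+Tw$, and so
\begin{equation}\label{attempt_bound}
r\le4Tw,\qquad\wt(p)\le4\rho Tw .
\end{equation}
In particular, the attempt terminates. By (\ref{budget}) we have
$1\le\wt(p)\le\lambda n$, so (S3) provides the violated check needed in (R2).
An attempt costs at most $4Tw+xw\le5Tw$ dimensions, and there are fewer than
$2t$ attempts. By (\ref{budget}), the current code always has dimension at
least $\kappa n/2$. So the procedure is well defined.

\medskip
\emph{The probability of $t$ failures.}
Suppose that $t$ attempts fail, and let $q$ be the sum of the recorded words.
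It is supported in $\supp\cC$ and violates at most $tx$ checks. By
(\ref{budget}) and (\ref{attempt_bound}), its weight is at most $\lambda n/2$.
By (S3), such a word is determined by the set of checks it violates. So the
number of possible values of $q$ is at most
$$
\sum_{j\le tx}\binom nj\le(e/y)^{tx}.
$$
There are at most $4^t$ possibilities for the set of indices of the failed
attempts.

Fix both $q$ and this set. A recorded word is supported on coordinates that
leave the support of the current code during its own attempt. These sets of
coordinates are disjoint for different attempts, so on each of them $q$ must
agree with the corresponding recorded word. Now consider a coin toss in an
attempt that is to fail. By Lemma~\ref{step_lemma}, its two outcomes give
different values to one of these coordinates, and later steps do not change
that value. Hence, given the past, at most one outcome is compatible with
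$q$. There are $tT$ such tosses, so the fixed $q$ and index set occur with
probability at most $2^{-tT}$. The probability of $t$ failures is thus at most
$$
4^t(e/y)^{tx}\,2^{-tT}\le2^{-t}<1 .
$$

Consequently, some run has $t$ successes. Let $\cC_i$ be the current code just
after the $i$th success. That attempt took place inside $\cC_{i-1}$, so at
least $2^W$ closed subcodes of $\cC_{i-1}$ cover $\cC_i$. The chain
$\cC=\cC_0\supset\cdots\supset\cC_t$ is therefore $W$-rich, and
$\dim\cC_t\ge\kappa n/2$.
\qed

\end{document}
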